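\documentclass[9pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of the Liu--Wong Criterion for Group Consensus of Linear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider identical linear agents, stabilizable but not asymptotically stable, coupled over a fixed nonnegative directed graph whose clusters satisfy the inter-cluster common influence condition. Liu and Wong proved that group consensus is achievable exactly when the graph and its quotient graph need the same number of directed trees to be spanned. Equivalently, the two Laplacians have equally many zero eigenvalues, or the graph contains cluster spanning trees. This paper proves all of these equivalences in one cycle of four short implications, with the same controller gain and the same bound on the coupling strength. The main observation is that a left null vector of the Laplacian cannot change sign on nodes with a common ancestor. Neither the theorem relating zero eigenvalues to spanning forests nor any decomposition of the graph into components is used.
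\end{abstract}

\begin{IEEEkeywords}
Group consensus; cluster spanning trees; quotient graph; left eigenvectors
\end{IEEEkeywords}

\section{Introduction}
A multi-agent system (MAS) reaches group consensus when the agents of each prescribed cluster agree asymptotically, whether or not different clusters do. With a single cluster this is global consensus. For that problem the decisive topology is a directed spanning tree, and the design of controllers for linear agents is well understood \cite{Tuna2008,Ma2010,Li2010}.

For several clusters, one line of work lets inter-cluster weights of both signs cancel each other \cite{Yu2010,Qin2013}. When all weights are nonnegative, the usual hypothesis is instead the \emph{inter-cluster common influence condition}, and spanning trees give way to \emph{cluster spanning trees} \cite{Lu2010,Han2013}. Han, Lu and Chen \cite{Han2013,Han2015} proved that this topology suffices for single integrators, by extending Hajnal's inequality to clusters. Shang \cite{Shang2016} obtained necessity for undirected or doubly stochastic discrete-time networks. Quotient graphs were used to analyze cluster dynamics in \cite{OClery2013,Schaub2016,Gambuzza2021}, and the groups that a given digraph produces were described in \cite{Monaco2019,Cacace2021}.

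Liu and Wong \cite{LiuWong} settled the problem for generic linear agents and nonnegative digraphs with common influence. Their main theorem compares the spanning forests of the graph with those of its quotient. Its proof applies to both graphs the \emph{multiplicity theorem}, which says that the algebraic multiplicity of the zero Laplacian eigenvalue is the least number of trees in a spanning forest. That theorem is obtained in turn from forest expansions of Laplacian minors \cite{Agaev2000}, or from a decomposition into strong components or reaches and a spectral analysis of the blocks \cite{Caughman2006,Wu2007,Veerman2020}. To link their criterion to cluster spanning trees, Liu and Wong use the reach decomposition, four more lemmas and a proposition.

This paper proves Theorems 1 and 2 of \cite{LiuWong} together, under the hypotheses of that paper and without these tools. The simplification has three parts. a) Disagreement is measured by vectors that sum to zero on every cluster. One identity shows that, given cluster spanning trees, no such vector other than zero is a left null vector of the Laplacian. b) The forest condition is handled by exchanging or deleting elements of a smallest set of roots. c) The implications form a cycle through the dynamics, so the multiplicity of the zero eigenvalue never has to be determined for either graph. Apart from elementary linear algebra and linear differential equations, the only result quoted is the solvability of the Riccati equation that defines the gain.

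\emph{Notation}: $e_l$ is the $l$th standard basis vector. The transpose and conjugate transpose of $M$ are $M^T$ and $M^*$. The list of eigenvalues of $M$, repeated according to algebraic multiplicity, is $\sigma(M)$. A matrix is Hurwitz if all its eigenvalues have negative real parts. Statements of \cite{LiuWong} are numbered as in its arXiv version.

\section{Problem Statement}
The agents are indexed by $\cI=\{1,\ldots,L\}$ and obey
\begin{equation}\label{eq:agent}
\dot x_l=Ax_l+Bu_l,\quad l\in\cI,
\end{equation}
with $x_l(t)\in\RR^n$ and real matrices $A$ and $B$. A \emph{clustering} is a partition $\cC=\{\cC_1,\ldots,\cC_N\}$ of $\cI$ into nonempty sets. We write $\pi(l)=i$ when $l\in\cC_i$.

\subsection{The Group Consensus Problem}
Given constant weights $w_{lk}\ge0$ with $w_{ll}=0$, the control law is
\begin{equation}\label{eq:control}
u_l=\delta K\sum_{k\in\cI}w_{lk}(x_k-x_l),
\end{equation}
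where the coupling strength $\delta>0$ and the gain $K$ are to be designed.

\begin{definition}
The MAS \eqref{eq:agent}--\eqref{eq:control} achieves \emph{group consensus} if, from every initial state, $x_l(t)-x_k(t)\to0$ as $t\to\infty$ whenever $\pi(l)=\pi(k)$.
\end{definition}

\subsection{Graph Terminology}
The digraph $\cG$ has node set $\cI$ and an edge $k\to l$ whenever $w_{lk}>0$. Its Laplacian $\cL=[\ell_{lk}]$ is defined by
\begin{equation}\label{eq:laplacian}
(\cL v)_l=\sum_{k\in\cI}w_{lk}(v_l-v_k).
\end{equation}
In any digraph, $k$ is an \emph{ancestor} of $l$ if $k=l$ or a directed path leads from $k$ to $l$. Let $\An_{\cG}(l)$ be the set of ancestors of $l$ in $\cG$. No edge enters this set from outside. The graph $\cG$ contains \emph{cluster spanning trees} if the nodes of each cluster have a common ancestor, which need not belong to that cluster.

A \emph{spanning forest} is a family of disjoint trees in $\cG$, each directed away from its root, that covers all nodes. Let $m(\cG)$ be the least number of trees in such a forest. Call $R$ a \emph{root set} if every node has an ancestor in $R$. Then $m(\cG)$ is also the least size of a root set. Indeed, the roots of a spanning forest form a root set. Conversely, a root set $R$ gives a forest of $|R|$ trees when each node outside $R$ is attached to its predecessor on a shortest path from $R$.

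\subsection{Assumptions}
Both assumptions below are those of \cite{LiuWong}. The first is the inter-cluster common influence condition.

\begin{assumption}\label{as:common}
For all $i,j$, the sum $\sum_{k\in\cC_j}\ell_{lk}$ has the same value $\beta_{ij}$ for every $l\in\cC_i$.
\end{assumption}

\begin{assumption}\label{as:agent}
The pair $(A,B)$ is stabilizable, and $A$ is not Hurwitz.
\end{assumption}

Weak connectivity of $\cG$, also assumed in \cite{LiuWong}, is not needed. We use the following standard fact \cite[Ch.~13]{Zhou1996}: if $(A,B)$ is stabilizable and $Q$ is real symmetric positive definite, then
\begin{equation}\label{eq:riccati}
A^TP+PA-PBB^TP=-Q
\end{equation}
has a real symmetric positive definite solution $P$. Fix such $Q$ and $P$.

\section{Achieving Group Consensus}
\begin{definition}
Under Assumption~\ref{as:common}, the \emph{quotient graph} $\GG$ has nodes $1,\ldots,N$. For $i\ne j$, it has an edge $j\to i$ of weight
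\begin{equation}\label{eq:weight}
-\beta_{ij}=\sum_{k\in\cC_j}w_{lk}\qquad(\text{any } l\in\cC_i)
\end{equation}
whenever this number is positive.
\end{definition}

The rows of $\cL_{\GG}=[\beta_{ij}]$ sum to zero, so this matrix is the Laplacian of $\GG$. Let $H$ be the $L\times N$ matrix whose columns are the indicator vectors of the clusters. As in \cite{OClery2013,Schaub2016}, Assumption~\ref{as:common} reads $\cL H=H\cL_{\GG}$, that is, $H^T\cL^T=\cL_{\GG}^TH^T$. Hence
\[
\cY=\ker H^T=\Big\{y\in\CC^L:\sum_{l\in\cC_i}y_l=0\text{ for all }i\Big\}
\]
is invariant under $\cL^T$. Let $M$ be the restriction of $\cL^T$ to $\cY$. Since $H^T$ is onto, it identifies the map induced by $\cL^T$ on $\CC^L/\cY$ with $\cL_{\GG}^T$. Therefore
\begin{equation}\label{eq:split}
\sigma(\cL)=\sigma(\cL_{\GG})\uplus\sigma(M),
\end{equation}
where $\uplus$ means that multiplicities add.

\subsection{Ancestors and Left Eigenvectors}
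\begin{lemma}\label{lem:lift}
Under Assumption~\ref{as:common}, $\pi(\An_{\cG}(l))=\An_{\GG}(\pi(l))$ for every $l\in\cI$. In particular, $\pi$ maps root sets of $\cG$ to root sets of $\GG$, and $m(\GG)\le m(\cG)$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:weight}, an edge of $\cG$ either stays in one cluster or projects to an edge of $\GG$. This gives one inclusion. Conversely, if $j\to\pi(l)$ is an edge of $\GG$, then \eqref{eq:weight} provides an edge $k\to l$ with $k\in\cC_j$. Continuing backwards from $k$, we can lift any path ending at $\pi(l)$ to a path ending at $l$.
\end{IEEEproof}

\begin{lemma}\label{lem:phase}
Let $y^T\cL=\lambda y^T$ with $0\ne y\in\CC^L$ and $\re\lambda\le0$. Then $\lambda=0$. Moreover, if $y_l\ne0$, then $y_k$ is a positive multiple of $y_l$ for every ancestor $k$ of $l$.
\end{lemma}
\begin{IEEEproof}
Put $s_l=|y_l|/y_l$ if $y_l\ne0$, and $s_l=0$ otherwise. By \eqref{eq:laplacian},
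\begin{equation}\label{eq:key}
\lambda\sum_l|y_l|=y^T\cL s=\sum_{l,k}w_{lk}\big(|y_l|-y_ls_k\big).
\end{equation}
Since $|y_ls_k|\le|y_l|$, each term on the right is zero or has positive real part. As $\re\lambda\le0$, every term is zero. Thus $\lambda=0$, and $s_k=s_l\ne0$ for every edge $k\to l$ with $y_l\ne0$. Following a path backwards from $l$ gives $s_k=s_l$ for every ancestor $k$.
\end{IEEEproof}

\subsection{Necessary and Sufficient Conditions}
In the following theorem, the equivalence of (a), (b) and (d) is Theorem~1 of \cite{LiuWong}, and that of (a) and (c) is Theorem~2 there.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:common} and~\ref{as:agent}, these four conditions are equivalent:
\begin{itemize}
\item[(a)] The MAS \eqref{eq:agent}--\eqref{eq:control} achieves group consensus for some $\delta$ and $K$.
\item[(b)] $m(\cG)=m(\GG)$.
\item[(c)] $\cG$ contains cluster spanning trees.
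\item[(d)] Zero occurs equally often in $\sigma(\cL)$ and $\sigma(\cL_{\GG})$.
\end{itemize}
When they hold, every eigenvalue of $M$ has positive real part, and group consensus is achieved by $K=B^TP$ and any $\delta>0$ with
\begin{equation}\label{eq:delta}
2\delta\re\lambda\ge1\quad\text{for all }\lambda\in\sigma(M).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $R$ be a root set of $\cG$ with $|R|=m(\cG)$.

(a) $\Rightarrow$ (b): If (b) fails, then by Lemma~\ref{lem:lift} the graph $\GG$ has a root set with fewer than $|R|$ elements. By the pigeonhole principle, there are distinct $r,r'\in R$ such that $\pi(r)$ and $\pi(r')$ have a common ancestor $j$. By Lemma~\ref{lem:lift}, $\cC_j$ contains an ancestor $l$ of $r$ and an ancestor $l'$ of $r'$. The sets $\An_{\cG}(l)$ and $\An_{\cG}(l')$ are disjoint, because a common element could replace both $r$ and $r'$ in $R$.

As $A$ is not Hurwitz, there is $\xi\in\RR^n$ with $e^{At}\xi\not\to0$. Start the agents of $\An_{\cG}(l)$ at $\xi$ and all others at $0$. No edge enters either ancestor set, so in each of them the states remain equal and the inputs vanish. Hence $x_l(t)-x_{l'}(t)=e^{At}\xi$ for every $\delta$ and $K$, and (a) fails.

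(b) $\Rightarrow$ (c): Each $r\in R$ is an ancestor of every node in its own cluster. Otherwise some node of that cluster has an ancestor $r'\in R\setminus\{r\}$, so $\pi(r')$ is an ancestor of $\pi(r)$. Since $\pi(R)$ is a root set of $\GG$, so is $\pi(R\setminus\{r\})$, contrary to (b).

Given any cluster $\cC_i$, choose $r\in R$ with $\pi(r)\in\An_{\GG}(i)$. By Lemma~\ref{lem:lift}, every node of $\cC_i$ has an ancestor in the cluster of $r$, and hence has $r$ as an ancestor.

(c) $\Rightarrow$ (d): Let $y\in\cY$ satisfy $y^T\cL=0$, and let $r$ be a common ancestor of the nodes of $\cC_i$. By Lemma~\ref{lem:phase}, all nonzero entries of $y$ on $\cC_i$ are positive multiples of $y_r$. They sum to zero, so there are none. As $i$ is arbitrary, $y=0$. Thus $M$ is nonsingular, which by \eqref{eq:split} is (d).

(d) $\Rightarrow$ (a): By \eqref{eq:split}, each $\lambda\in\sigma(M)$ is a nonzero eigenvalue of $\cL$, so $\re\lambda>0$ by Lemma~\ref{lem:phase}. Take $K=B^TP$ and any $\delta$ satisfying \eqref{eq:delta}. For $A_\lambda=A-\delta\lambda BK$, equation \eqref{eq:riccati} gives
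\[
A_\lambda^*P+PA_\lambda=-Q-(2\delta\re\lambda-1)PBB^TP\le-Q.
\]
If $A_\lambda v=\mu v$ with $v\ne0$, then $2(\re\mu)\,v^*Pv\le-v^*Qv<0$. So $A_\lambda$ is Hurwitz.

The matrix $X=[x_1,\ldots,x_L]$ satisfies $\dot X=AX-\delta BKX\cL^T$, whence
\[
\tfrac{d}{dt}(Xy)=A(Xy)-\delta BKX(My),\quad y\in\cY.
\]
Let $y$ run through a basis of $\cY$ in which $M$ is triangular. The vectors $Xy$ then obey a block triangular linear system whose diagonal blocks are the Hurwitz matrices $A_\lambda$, $\lambda\in\sigma(M)$. Hence $X(t)y\to0$ for all $y\in\cY$. Taking $y=e_l-e_k$ with $\pi(l)=\pi(k)$ proves (a) and the last assertion.
\end{IEEEproof}

\begin{remark}
Take as a basis of $\cY$ the vectors $e_l-e_k$, where $k$ is the first node of a cluster and $l$ is any other node of it. The matrix of $M$ is then the transpose of the reduced Laplacian $\hat\cL$ of \cite{LiuWong}. So \eqref{eq:delta} is exactly the bound $\delta\ge1/(2\min\re\lambda(\hat\cL))$ given there. Conditions (b)--(d) do not involve the agents, and the choice $A=0$, $B=1$ shows that they are equivalent under Assumption~\ref{as:common} alone. Lemma~2 and Proposition~1 of \cite{LiuWong} are thus consequences of the proof above.
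\end{remark}

\begin{remark}
Several ingredients are not new. The splitting \eqref{eq:split} is obtained in coordinates in \cite{LiuWong}. The step (d) $\Rightarrow$ (a) is the standard Riccati design \cite{Tuna2008,Ma2010}, also used in \cite{LiuWong}. Two disjoint sets with no incoming edges are the classical obstruction to consensus \cite{Moreau2005}. Shang \cite{Shang2016} gave its cluster version, and he also tests disagreement with the row vectors $(e_l-e_k)^T$. The lifting of paths is implicit in the appendix of \cite{LiuWong}. Lemma~\ref{lem:phase} uses the equality case of the triangle inequality, a device familiar from Perron--Frobenius theory \cite{Wielandt1950}. Its conclusion also follows from Gershgorin's theorem and the known description of the left kernel of $\cL$ \cite{Veerman2019}. The contribution here is the application of Lemma~\ref{lem:phase} to $\cY$, together with the two arguments on a smallest root set that close the cycle.
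\end{remark}

\begin{remark}
The advantage of left eigenvectors can be seen as follows. In terms of right vectors, $M$ is nonsingular if and only if $v$ is constant on clusters whenever $\cL v$ is. This is an inhomogeneous problem, and reducing it to $\ker\cL$ requires ruling out nontrivial Jordan blocks at zero. On the left, $M$ is a restriction of $\cL^T$. Its null vectors are therefore actual left null vectors of $\cL$, and \eqref{eq:key} applies to them directly.
\end{remark}

\subsection{Example}
Let $\cC_1=\{1,2\}$ and $\cC_2=\{3\}$, with $w_{31}=w_{32}=1$, $w_{21}=\varepsilon\ge0$, and all other weights zero. Assumption~\ref{as:common} holds and $m(\GG)=1$. The space $\cY$ is spanned by $y=e_1-e_2$, and $y^T\cL=\varepsilon y^T$. If $\varepsilon=0$, then $m(\cG)=2$, nodes $1$ and $2$ have no common ancestor, and $y$ is a left null vector that changes sign on $\cC_1$. If $\varepsilon>0$, then $m(\cG)=1$, and agents satisfying Assumption~\ref{as:agent} achieve group consensus with $K=B^TP$ and $\delta\ge1/(2\varepsilon)$.

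\section{Conclusions}
For identical stabilizable agents with a non-Hurwitz system matrix, under the inter-cluster common influence condition, we have derived the group consensus criterion of Liu and Wong in its forest, spectral and cluster spanning tree forms, with their gain and coupling bound. The graph enters only through the lifting of paths, a smallest root set and the identity \eqref{eq:key}. The description of the limiting trajectories in \cite[Theorem~3]{LiuWong} is a separate result and has not been treated here.

\end{document}
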